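\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Near-isometric embeddability into symmetric spaces is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

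\begin{abstract}
Symmetric spaces are attractive models for data because their geodesics and distances are available in closed form. The first step in using them is to find one that reproduces the pairwise distances of the data. We show that, if the dimension is not bounded in advance, no algorithm can determine how well this can be done. There is an absolute constant $\eps_0>0$ for which it is undecidable whether a finite metric space embeds isometrically into a geodesically convex subset of a rescaled unitary group, or needs distortion greater than $1+\eps_0$ in every globally symmetric Riemannian manifold. In the first case, the dimension of a symmetric space that achieves distortion $1+\eps_0$ has no computable bound in the number of points. The same conclusions hold within non-positive curvature, for sets of positive definite matrices, provided that the differential of the exponential map at the embedded data is bounded by a fixed constant. The gap then depends on that constant. The proof reduces from quantum $3$-colouring. It shows that curvature forces integer spectra on any near-isometric image of a certain finite configuration, and it recovers a colouring from these spectra without using the classification of symmetric spaces.
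\end{abstract}

\section{Introduction}

Many methods of data analysis start from pairwise distances and place the data in a model space where computation is easy. For Euclidean models this step is well understood. Schoenberg's criterion decides whether the distances can be reproduced exactly \cite{Sch}, a semidefinite program computes the least distortion \cite{LLR}, and $O(\log n)$ dimensions suffice to come within any fixed factor greater than one of that optimum \cite{JL}.

Data that is far from Euclidean has led to the use of products of constant curvature spaces \cite{Gu}, Grassmannians and positive definite matrices \cite{Cru}, and general symmetric spaces \cite{Lop}. Diepeveen \cite{Die} turns such embeddings into a geometry on the data space itself. A diffeomorphism from $\R^d$ onto a geodesically convex subset of a symmetric space pulls back the metric, and with it interpolation, barycentres and a Riemannian autoencoder. That work argues from empirical evidence that little generality is lost by requiring symmetry. Its construction begins by selecting the candidate symmetric space in which the data has least distortion \cite[\S5]{Die}.

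To judge what is lost by requiring symmetry, or by trying only a few candidates, one needs the optimum over all symmetric spaces. This raises two questions. First, \emph{can we tell from the distances how faithfully a data set can be represented in a symmetric space?} Second, \emph{how many dimensions does a nearly optimal representation need?}

\subsection{Related work}

\paragraph{Constant curvature} keeps much of the Euclidean theory. For example, $n$ points in a product of spheres, hyperbolic spaces and Euclidean spaces embed isometrically in such a product of dimension at most $n^3$. Indeed, in each factor they lie in a totally geodesic subspace of dimension at most $n$, and Carath\'eodory's theorem reduces the number of rescaled factors to $\binom n2$.

\paragraph{Quadratic metric inequalities} characterise the least distortion into any class of spaces that is closed under products and rescaling \cite{ANN}. They are therefore the natural substitute for Schoenberg's criterion. For CAT(0) targets, \emph{exact} embeddability was recently shown to be undecidable by a reduction from the word problem \cite{CAT}. In that setting a failure to embed can still be certified, by searching for a violated inequality. For symmetric targets we will see that even a failure by a fixed margin cannot always be certified. As in \cite{CAT}, our reduction produces a finite list of metrics.

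\paragraph{Nonlocal games} were brought to dimension reduction by Regev and Vidick \cite{RV}. They proved an exponential lower bound for the nuclear norm at distortion $1+1/\mathrm{poly}(n)$ and suggested that stronger bounds might come from the same source. The idea of forcing operator relations through distances is taken from their work. Our source of undecidability is $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}, in the form for $3$-colouring due to Culf and Mastel \cite{CM}, which builds on \cite{Dong}. What remains to be done is geometric. An embedding may use any product of factors at unrelated scales, any symmetric quotient, and any representation of the groups involved. The data therefore need not resemble projections in the target.

\subsection{Contributions}

\paragraph{Undecidability over all symmetric spaces.}
There is an absolute $\eps_0>0$ such that no algorithm distinguishes finite metric spaces with distortion $1$ in a convex part of a unitary group from those with distortion greater than $1+\eps_0$ in every symmetric space. For the former, no computable function of the number of points bounds the dimension needed for distortion $1+\eps_0$ (Theorem~\ref{thm:main}). Consequently symmetric spaces have no effective Schoenberg criterion, even an approximate one. The optimal loss in the learning problem of \cite{Die} is also not computable once the target and its dimension are free (Corollary~\ref{cor:learn}).

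\paragraph{Undecidability in non-positive curvature under a conditioning bound.}
The stability results of \cite{Die} favour non-positive curvature. We prove the same two statements for such targets when the decoder, that is, the exponential map, has differential at the data bounded by a fixed constant (Theorem~\ref{thm:had}). The gap depends on this constant. The hard instances are sets of positive definite matrices with spectra in $[1/e,e]$. We do not settle the problem for non-positively curved targets alone without this bound.

\paragraph{Rigidity that is uniform in the target.}
Both theorems rest on two facts whose constants do not depend on the dimension. Near-isometric copies of a finite piece of the sphere, or well-conditioned copies of a finite piece of the hyperbolic plane, produce matrices with bounded integer spectra (Theorems~\ref{thm:qplus} and~\ref{thm:qminus}). Such matrices can then be converted into projections, using only their inner products at many scales (Theorem~\ref{thm:round}).

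\subsection{Outline}
Section~\ref{sec:prelim} fixes notation and collects known results. Section~\ref{sec:bouquet} constructs the metric spaces and derives integer spectra from their embeddings. Section~\ref{sec:round} passes from integer spectra to colourings. The main theorems are proved in Section~\ref{sec:main} and discussed in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

See \cite{Hel,Bha,BH} for the standard facts used here. A \emph{symmetric space} is a connected, finite-dimensional, globally symmetric Riemannian manifold. It may be reducible and need not be simply connected. We write $d$ for Riemannian distances. The \emph{distortion} of an injective map $f$ on a finite metric space is $\operatorname{Lip}(f)\operatorname{Lip}(f^{-1})$.

For $\lambda\in[0,1]$ and three points of a metric space, put
\[
\Delta_\lambda(x,y,z):=(1-\lambda)d(x,y)^2+\lambda d(y,z)^2-\lambda(1-\lambda)d(x,z)^2 .
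\]
This quantity is non-negative by the triangle inequality, and it is additive over Riemannian products. It vanishes when $y=\gamma_{x,z}(\lambda)$, where $\gamma_{x,z}:[0,1]\to\M$ is a minimising geodesic from $x$ to $z$. In a Hadamard manifold,
\begin{equation}\label{eq:CN}
d\bigl(y,\gamma_{x,z}(\lambda)\bigr)^2\le\Delta_\lambda(x,y,z).
\end{equation}

In a connected Lie group $G$ with a bi-invariant metric, $\exp$ is $1$-Lipschitz. Every $g\in G$ has a \emph{minimal logarithm}, that is, a $v$ with $\exp v=g$ and $|v|=d(1,g)$. Minimising geodesics have no interior conjugate points, so $\|\ad v\|\le2\pi$. Throughout, $\|\cdot\|$ is the operator norm.

A \emph{tracial algebra} is a finite direct sum $\A=\bigoplus_j\C^{N_j\times N_j}$ with a trace $\tau(A)=\sum_jc_j\Tr A_j$, where $c_j>0$. We do not normalise $\tau$. The \emph{size} of $\A$ is $\max_jN_j$. We write $\langle A,B\rangle=\tau(A^*B)$, $\|A\|_2^2=\langle A,A\rangle$ and $\|A\|_1=\tau|A|$. The normalised trace of a single matrix is denoted by $\tr$.

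The norm $\|\cdot\|_2$ defines a bi-invariant metric on the unitary group of $\A$. It also defines the affine-invariant distance $d(a,b)=\|\log(a^{-1/2}ba^{-1/2})\|_2$ on the positive definite cone $\mathcal P(\A)$. For Hermitian $A,B$ with $\|A\|,\|B\|\le s$,
\begin{align}
\|\sin A-\sin B\|_2&\le d(e^{iA},e^{iB})\le\|A-B\|_2,\label{eq:U}\\
\|A-B\|_2&\le d(e^{A},e^{B})\le\frac{\sinh s}{s}\|A-B\|_2.\label{eq:P}
\end{align}
Our hard instances lie in
\[
\mathcal B_N:=\{u\in U(N):u+u^*>0\},\qquad
\mathcal Q_N:=\{a=a^\top\in\R^{N\times N}:e^{-1}\le a\le e\},
\]
with the bi-invariant and the affine-invariant distance respectively.

\begin{definition}
A map $f$ from a finite set to a Hadamard symmetric space $\M$ is \emph{$K$-conditioned} if there is a $z\in\M$ such that, for every $v=\log_zf(x)$, the curvature operator $R(\cdot,v)v$ has spectrum in $[-K^2,0]$.
\end{definition}

Equivalently, the differential of $\exp_z$ at each such $v$ has norm at most $\sinh(K)/K$. This is the factor by which a Riemannian autoencoder can amplify errors \cite[\S4.1]{Die}. The condition is invariant under rescaling of $\M$, and maps into $\mathcal Q_N$ are $1$-conditioned.

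\subsection{Known results on symmetric spaces and quantum colourings}\label{sec:known}

The first two propositions put any target in a standard form. They follow from classical structure theory. Convexity statements like the third can be found in \cite{Mig}. All three are proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:group}
Every symmetric space $\M$ has a distance-preserving map into a product $\mathcal H\times G$, where $\mathcal H$ is a Hadamard manifold and $G$ is a connected Lie group with a bi-invariant metric and $\dim G\le(\dim\M)^2$.
\end{proposition}

\begin{proposition}\label{prop:cone}
Let $f:X\to\M$ be $K$-conditioned and let $*\in X$. Then there are a tracial algebra $\A$ of size at most $(\dim\M)^2$ and a distance-preserving map $q:\M\to\mathcal P(\A)$ such that $q(f(*))=1$ and $\|\log q(f(x))\|\le4K$ for all $x\in X$.
\end{proposition}

\begin{proposition}\label{prop:convex}
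The set $\mathcal B_N$ is open in $U(N)$, geodesically convex and diffeomorphic to $\R^{N^2}$.
\end{proposition}

Let $(V,E,\mu)$ be a finite graph with positive rational edge weights that sum to one. A \emph{quantum colouring of size $N$} assigns to each vertex $x$ three orthogonal projections $p^x_1,p^x_2,p^x_3\in\C^{N\times N}$ with sum $1$. Its \emph{defect} is
\[
\sum_{xy\in E}\mu(xy)\sum_{a=1}^3\tr(p^x_ap^y_a).
\]
We use the following theorem without proof. It is the version of \cite[Thm.~4.14]{CM} for the assignment algebra, see \cite[\S8]{CM}.

\begin{theorem}[Culf--Mastel]\label{thm:CM}
There are a rational $\delta_0>0$ and an algorithm that assigns to each Turing machine $T$ a weighted graph $\mathsf G_T$ with the following properties. If $T$ halts, $\mathsf G_T$ has quantum colourings of arbitrarily small defect. Otherwise every quantum colouring of $\mathsf G_T$ has defect greater than $\delta_0$.
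\end{theorem}

\section{Integer spectra from near-isometric embeddings}\label{sec:bouquet}

In this section we represent a family of vectors by a finite metric space. Each vector is replaced by a finite piece of a curved surface, and the pieces are joined at a common point. Projections give exact realisations of this space. Conversely, every approximate realisation gives matrices with integer spectra and nearly the same inner products.

\subsection{Bouquets}

Let $\Sigma^+$ be an open hemisphere of the unit $2$-sphere, and let $\Sigma^-$ be a closed disc of radius $1$ in the hyperbolic plane. In both cases $o$ is the centre and $\gamma,\gamma^\perp$ are perpendicular unit speed geodesics with $\gamma(0)=\gamma^\perp(0)=o$.

A \emph{spherical} or \emph{hyperbolic petal} consists of a rational $t\in(0,\frac12]$ and a finite subset $Y$ of $\Sigma^+$ or $\Sigma^-$ that contains $o$ and $\gamma(\pm t)$. For a finite index set $J$, the \emph{bouquet} $X$ is $J\times Y$ with all the points $(\alpha,o)$ identified to one point $*$.

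\begin{definition}
A pseudometric $\rho$ on $X$ \emph{$\eps$-encodes} a family $(\xi_\alpha)_{\alpha\in J}$ in the unit ball of a Euclidean space if, for all $\alpha,\beta\in J$, all $y,y'\in Y$ and both signs,
\begin{align}
\bigl|\rho\bigl((\alpha,y),(\alpha,y')\bigr)-|\xi_\alpha|\,d(y,y')\bigr|&\le\eps,\label{eq:E1}\\
\bigl|\rho\bigl((\alpha,\gamma(t)),(\beta,\gamma(\pm t))\bigr)-t\,|\xi_\alpha\mp\xi_\beta|\bigr|&\le t^2+\eps.\label{eq:E2}
\end{align}
A map $f:X\to\M$ $\eps$-encodes the family if $d(f(\cdot),f(\cdot))$ does.
\end{definition}

\begin{lemma}\label{lem:real}
Let $(p_\alpha)_{\alpha\in J}$ be orthogonal projections in $(\C^{N\times N},\tr)$. Furthermore, let $X$ be a bouquet over $J$ with $n$ points, and let $0<\delta\le\frac12$.

Then there is a metric $\rho$ on $X$, with values in $\frac{\delta^2}{10n}\Z\cap[0,4]$, that $2\delta$-encodes $(p_\alpha)$. It embeds with distortion $1$ into some $\mathcal B_{N'}$ if the petal is spherical, and into some $\mathcal Q_{N'}$ if it is hyperbolic.
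\end{lemma}

\begin{proof}
Let $(y_1,y_2)$ be the normal coordinates of $y$ with axes $\gamma,\gamma^\perp$, and put
\[
\sigma(y):=y_1\sigma_1+y_2\sigma_2,\qquad
\sigma_1:=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\sigma_2:=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Let $\omega=i$ in the spherical case and $\omega=1$ in the hyperbolic case. For the normalised trace, $y\mapsto e^{\omega\sigma(y)}$ preserves distances. Define $\iota(\alpha,y):=\exp(\omega\sigma(y)\otimes p_\alpha)$, and let $\rho_0$ be the pseudometric that $\iota$ induces. It satisfies \eqref{eq:E1} with $\eps=0$. By \eqref{eq:U} and \eqref{eq:P}, the left side of \eqref{eq:E2} is at most $2(\sinh t-t)\le t^2$. So $\rho_0$ $0$-encodes $(p_\alpha)$. Also $\rho_0\le\pi$.

For $x\ne x'$, obtain $\rho(x,x')$ by rounding $(\rho_0(x,x')^2+\delta^2)^{1/2}$ up to a multiple of $\delta^2/(10n)$. Then $\rho\le4$, $|\rho-\rho_0|\le2\delta$, and
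\[
\rho(x,x')^2-\rho_0(x,x')^2=\delta^2(1+\vartheta_{xx'}),\qquad0\le\vartheta_{xx'}\le1/n .
\]
If $\sum_xc_x=0$, then $\sum_{x\ne x'}c_xc_{x'}(1+\vartheta_{xx'})\le-\sum_xc_x^2+\frac1n(\sum_x|c_x|)^2\le0$. By Schoenberg's criterion there are $z_x\in\R^n$ with $z_*=0$ and $|z_x-z_{x'}|^2=\rho(x,x')^2-\rho_0(x,x')^2$. In particular $|z_x|<1$. The map
\[
x\mapsto\iota(x)\oplus\exp\bigl(\omega\diag(z_x)\otimes1_{2N}\bigr)
\]
is therefore isometric for $\rho$ and the trace $\Tr/(2N)$. For $\omega=i$ it takes values in some $\mathcal B_{N'}$. For $\omega=1$ it takes values in some $\mathcal Q_{N'}$, once complex matrices are written as real ones of twice the size.
\end{proof}

\subsection{Spherical petals in arbitrary symmetric spaces}

A hemisphere contains no closed geodesic. Nevertheless, its midpoint relations already force geodesics to close up. We express this in the algebraic language of point reflections \cite{Loos}. A map $F$ from an open hemisphere to a group is a \emph{midpoint map} if
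\begin{equation}\label{eq:mid}
F(z)=F(y)F(x)^{-1}F(y)\quad\text{whenever $y$ is the midpoint of $x$ and $z$.}
\end{equation}
Throughout this subsection $\theta:=\pi/6$.

\begin{lemma}\label{lem:rel}
Let $F$ be a midpoint map on $\Sigma^+$ with $F(o)=1$. Then $g:=F(\gamma(\theta))$ and $w:=F(\gamma^\perp(\theta))^3$ satisfy $g^{12}=1$ and $wgw^{-1}=g^{-1}$.
\end{lemma}

\begin{proof}
Two midpoint maps that agree on a non-empty open set agree on the whole intersection of their hemispheres. To see this, join a point of the open set to any other point of the intersection, subdivide the segment into small equal steps, and apply \eqref{eq:mid} repeatedly.

Let $s_a(x)=2\langle a,x\rangle a-x$ be the geodesic reflection of the sphere at $a\in\Sigma^+$. If $F'$ is a midpoint map on a hemisphere $W$, then
\[
T_aF'(x):=F(a)F'(s_ax)^{-1}F(a)
\]
is a midpoint map on $s_aW$. If $F'=F$ near $a$, then $T_aF'=F$ near $a$. In particular, $T_aF=F$ wherever both are defined.

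Put $h:=F(\gamma^\perp(\theta))$. By \eqref{eq:mid}, $F(\gamma(j\theta))=g^j$ and $F(\gamma^\perp(j\theta))=h^j$ for $|j|\le2$. The maps $F$, $T_{\gamma(2\theta)}F$ and $T_{\gamma^\perp(2\theta)}F$ are defined on the hemispheres with centres $o$, $\gamma(4\theta)$ and $\gamma^\perp(4\theta)$. These centres are linearly independent, so the three hemispheres intersect. Hence the last two maps agree at $-o$, which gives $g^6=h^6=w^2$.

Next let $F^\pm:=T_{\gamma^\perp(\pm\theta)}F$, and let $b:=\gamma^\perp(3\theta)$, which is a pole of $\gamma$. Then $F^\pm(\pm b)=w^{\pm1}$. Both maps are defined near $a:=\gamma(\theta)$, and they equal $F$ there. So $T_aF^-$ and $F^+$ agree near $a$, and therefore also at $b=s_a(-b)$. This gives $gwg=w$, that is, $wgw^{-1}=g^{-1}$. Finally, $w$ both inverts and commutes with $g^6=w^2$, so $g^{12}=1$.
\end{proof}

The next lemma makes these relations finite and stable. It also shows that negatively curved and flat factors carry almost none of the geodesic $\gamma$.

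\begin{lemma}\label{lem:petal}
There is a finite set $Y_0\subset\Sigma^+$ containing $o$ and $\gamma(\theta)$ with the following property. Let $Y=Y_0\cup\{\gamma(\pm t)\}$ with $0<t\le\frac12$, let $r,\eps\in[0,1]$, and let $\mathcal H\times G$ be as in Proposition~\ref{prop:group}. Furthermore, let $f=(f_-,f_+):Y\to\mathcal H\times G$ satisfy $f_+(o)=1$ and
\[
|d(f(y),f(y'))-r\,d(y,y')|\le\eps\qquad(y,y'\in Y).
\]
Finally, let $\theta u$ be a minimal logarithm of $f_+(\gamma(\theta))$.

Then, with absolute implied constants,
\begin{enumerate}[label=(\roman*)]
\item $|u|^2=r^2+O(\eps)$, and $f(\gamma(\pm t))$ is within $O(\eps^{1/2})$ of $(f_-(o),\exp(\pm tu))$;
\item $d(\exp(2\pi u),1)=O(\eps^{1/2})$;
\item the component of $u$ in the centre of the Lie algebra has length $O(\eps^{1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The set $Y_0$.} We include $o$, $\gamma(\pm\theta)$, $\gamma^\perp(\theta)$ and two further finite sets.

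Apply Lemma~\ref{lem:rel} to the group whose generators are the points of $\Sigma^+$ and whose relators are $o$ and the words $z^{-1}yx^{-1}y$ from \eqref{eq:mid}. It shows that, in the free group, $g^{12}$ and $wgw^{-1}g$ are finite products of conjugates of relators and their inverses. Fix such expressions and include every point that occurs in them.

Next put $\lambda=1/10$, $a=\gamma(-\lambda)$, $b=\gamma(\lambda)$ and $c=\gamma^\perp(\lambda)$. Let $a'$ and $b'$ be the midpoints of $ca$ and $cb$. Since $d(a,c)>\lambda$, the chord between them satisfies
\[
|a'-b'|=\frac{|a-b|}{|a+c|}=\frac{\sin\lambda}{\cos(d(a,c)/2)}>2\sin(\lambda/2).
\]
So $d(a',b')>\lambda$. The great circle $\ell$ through $a'$ and $b'$ meets $\gamma^\perp$ perpendicularly at a point between $o$ and $c$. The mirror reflection $\phi$ that exchanges this point with $o$ also exchanges $\ell$ with $\gamma$. Include $a,b,c,a',b'$ and their images under $\phi$. These points all lie within $2\lambda$ of $o$.

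\emph{The Hadamard factor collapses.} For three points of $Y$ in order on a segment, the corresponding quantity $\Delta$ of their images under $f$ is $O(\eps)$. By non-negativity and additivity, this holds for $f_-$ and $f_+$ separately.

By \eqref{eq:CN}, on $Y\cap\gamma([-\theta,\theta])$ the map $f_-$ is within $O(\eps^{1/2})$ of a geodesic of some constant speed $\nu$. The same holds on $\{a',b',\phi a,\phi b\}\subset\ell$ with some speed $\nu'$. In a Hadamard manifold, the distance between the midpoints of two sides of a triangle is at most half the third side. We apply this and \eqref{eq:CN} to the images of the triangle $abc$ and of its mirror image, and obtain
\[
\nu'd(a',b')\le\nu\lambda+O(\eps^{1/2}),\qquad\nu\,d(a',b')\le\nu'\lambda+O(\eps^{1/2}).
\]
Adding these gives $\nu=O(\eps^{1/2})$. Hence, for $s,s'\in\{0,\pm t,\pm\theta\}$, the point $f_-(\gamma(s))$ is within $O(\eps^{1/2})$ of $f_-(o)$, and
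\begin{equation}\label{eq:plus}
d\bigl(f_+(\gamma(s)),f_+(\gamma(s'))\bigr)^2=r^2(s-s')^2+O(\eps).
\end{equation}

\emph{Proof of (i).} Let $v_s$ be a minimal logarithm of $f_+(\gamma(s))$, with $v_\theta=\theta u$. By \eqref{eq:plus}, $|v_s|^2=r^2s^2+O(\eps)$. Since $\exp$ is $1$-Lipschitz, \eqref{eq:plus} also gives $\langle v_s,v_{s'}\rangle\le r^2ss'+O(\eps)$. For $ss'<0$ it follows that $|s'v_s-sv_{s'}|^2=O(\eps)$. Taking $(s,s')=(\theta,-\theta)$, $(\theta,-t)$ and $(t,-\theta)$ yields $v_s=su+O(\eps^{1/2})$ for $s=\pm t,\pm\theta$. This proves (i).

\emph{Proof of (ii).} Let $x,y,z\in Y$ with $y$ the midpoint of $x$ and $z$. Write $f_+(x)=f_+(y)e^v$ and $f_+(z)=f_+(y)e^{v'}$ with minimal logarithms $v,v'$. Then $|v-v'|\ge d(f_+(x),f_+(z))$, so
\[
d\bigl(f_+(y)f_+(x)^{-1}f_+(y),f_+(z)\bigr)^2\le|v+v'|^2\le4\Delta_{1/2}\bigl(f_+(x),f_+(y),f_+(z)\bigr)=O(\eps).
\]
Now put $g=\exp(\theta u)$ and $w=f_+(\gamma^\perp(\theta))^3$. The function $d(\cdot,1)$ is subadditive and invariant under conjugation and inversion. Evaluating the two fixed expressions in $G$ therefore gives
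\[
d(g^{12},1)=O(\eps^{1/2}),\qquad d(wgw^{-1},g^{-1})=O(\eps^{1/2}).
\]
The first estimate is (ii).

\emph{Proof of (iii).} Write $u=u_0+u_1$, where $u_0$ is central and $u_1$ is orthogonal to the centre. The second estimate, \eqref{eq:plus} and $v_{-\theta}=-\theta u+O(\eps^{1/2})$ give
\[
2\theta|u_1|\ge\theta|u-\Ad_wu|\ge d(g,wgw^{-1})\ge2\theta r-O(\eps^{1/2}).
\]
Thus $|u_0|^2=|u|^2-|u_1|^2=O(\eps^{1/2})$.
\end{proof}

\begin{theorem}[Integer spectra from spherical petals]\label{thm:qplus}
For every $\eta>0$ there are a spherical petal and an $\eps>0$ with the following property. Let $J$ be any finite set, let $\M$ be any symmetric space, and let $f:X\to\M$ $\eps$-encode $(\xi_\alpha)_{\alpha\in J}$.

Then some tracial algebra of size at most $(\dim\M)^2$ contains Hermitian elements $H_\alpha$, with spectra in $\Z\cap[-12,12]$, such that
\begin{equation}\label{eq:gram}
|\tau(H_\alpha H_\beta)-\langle\xi_\alpha,\xi_\beta\rangle|\le\eta\qquad(\alpha,\beta\in J).
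\end{equation}
\end{theorem}

\begin{proof}
Take the petal of Lemma~\ref{lem:petal} and $\eps=t^4$. By Proposition~\ref{prop:group} and a translation, we may assume that $f$ maps into $\mathcal H\times G$ and that $f_+(*)=1$. Applied with $r=|\xi_\alpha|$, the lemma gives a vector $u_\alpha$ for each $\alpha$. By (i) and \eqref{eq:E2},
\[
t|u_\alpha\mp u_\beta|\ge d\bigl(\exp(tu_\alpha),\exp(\pm tu_\beta)\bigr)\ge t|\xi_\alpha\mp\xi_\beta|-O(t^2).
\]
Using both signs and $|u_\alpha|^2=|\xi_\alpha|^2+O(t^4)$, we get $\langle u_\alpha,u_\beta\rangle=\langle\xi_\alpha,\xi_\beta\rangle+O(t)$.

The Lie algebra of $G$ is the orthogonal sum of its centre and of simple ideals $\mathfrak g_j$. On $\mathfrak g_j$ the inner product is $-c_j$ times the Killing form, for some $c_j>0$. Give $\A:=\bigoplus_j\operatorname{End}(\mathfrak g_j\otimes\C)$ the weights $c_j$, and put $A_\alpha:=-i\ad u_\alpha$. These elements are Hermitian, and $\|A_\alpha\|\le2\pi/\theta=12$. By (iii), $\tau(A_\alpha A_\beta)=\langle u_\alpha,u_\beta\rangle+O(t^2)$. By (ii),
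\[
\|e^{2\pi iA_\alpha}-1\|_2=\|\Ad_{\exp(2\pi u_\alpha)}-1\|_2\le d(\exp(2\pi u_\alpha),1)=O(t^2).
\]
Obtain $H_\alpha$ by rounding each eigenvalue of $A_\alpha$ to a nearest integer. Since $\operatorname{dist}(s,\Z)\le|e^{2\pi is}-1|$, we have $\|H_\alpha-A_\alpha\|_2=O(t^2)$. So \eqref{eq:gram} holds for sufficiently small $t$.
\end{proof}

\subsection{Hyperbolic petals in non-positive curvature}

In non-positive curvature no geodesic closes up. Here integrality comes from the commutation relations of $\mathfrak{sl}_2$, which can be read off from the distances between two geodesics.

\begin{lemma}\label{lem:cross}
For all $K\ge1$ and $\eta>0$ there are a finite set $S\subset(0,1]$ and an $\eps>0$ with the following property. Let $A,B$ be Hermitian elements of a tracial algebra with $\|A\|,\|B\|\le K$ and $\|A\|_2,\|B\|_2\le2$. Furthermore, suppose that for some $r\in[0,1]$
\[
|d(e^{sA},e^{s'B})-r\,d(\gamma(s),\gamma^\perp(s'))|\le\eps\qquad(s,s'\in S).
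\]
Then $\|e^{2\pi iA}-1\|_2\le\eta$.
\end{lemma}

\begin{proof}
Suppose not. Take a sequence of counterexamples in which $\eps\to0$ and the sets $S$ increase to $\mathbb Q\cap(0,1]$. We suppress the index of the sequence.

For complex $s,s'$ of modulus less than $1/(5K)$, the element $e^{-sA}e^{s'B}-1$ has operator norm less than $\frac12$, and its $2$-norm is bounded by an absolute constant. So
\[
\Phi(s,s'):=\tau\bigl(\log^2(e^{-sA}e^{s'B})\bigr)
\]
is holomorphic and uniformly bounded on this polydisc. For real arguments it equals $d(e^{sA},e^{s'B})^2$. Let $\Phi_0$ be the same function for the pair $\sigma_1,\sigma_2$ in $(\C^{2\times2},\tr)$. By hypothesis, $\Phi-r^2\Phi_0\to0$ at the positive rational points of the polydisc. By Montel's theorem and the identity theorem, all Taylor coefficients of $\Phi-r^2\Phi_0$ tend to zero.

At the identity of $\mathcal P(\A)$ we have $R(\cdot,A)A=-\frac14(\ad A)^2$. By the formula for the Hessian of the squared distance, the coefficient of $s'^2$ in $\Phi$ is
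\[
\langle\psi(s\ad A)B,B\rangle,\qquad\psi(x)=\frac x2\coth\frac x2=1+\frac{x^2}{12}-\frac{x^4}{720}+\cdots.
\]
Hence $\|(\ad A)^2B-4B\|_2^2$ is a fixed linear combination of three Taylor coefficients of $\Phi$. This combination vanishes for $\Phi_0$. Applying the same argument with $A$ and $B$ exchanged, we obtain
\begin{equation}\label{eq:sl2}
\|[A,[A,B]]-4B\|_2\to0,\qquad\|[B,[B,A]]-4A\|_2\to0.
\end{equation}

Put $A_\phi=A\cos\phi+B\sin\phi$ and $A_\phi'=\partial_\phi A_\phi$. Then $[A_\phi,A'_\phi]=[A,B]$, so \eqref{eq:sl2} gives $\|((\ad A_\phi)^2-4)A'_\phi\|_2\to0$ uniformly in $\phi$. The function $\chi(x)=\int_0^1e^{i\pi\lambda x}\,d\lambda$ is $\frac\pi2$-Lipschitz on $\R$ and vanishes at $\pm2$, so $|\chi(x)|\le|x^2-4|$. By Duhamel's formula,
\[
\|\partial_\phi e^{i\pi A_\phi}\|_2=\pi\|\chi(\ad A_\phi)A'_\phi\|_2\to0 .
\]
Integrating over $[0,\pi]$ gives $\|e^{i\pi A}-e^{-i\pi A}\|_2\to0$, a contradiction.
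\end{proof}

\begin{theorem}[Integer spectra from hyperbolic petals]\label{thm:qminus}
For all $K\ge1$ and $\eta>0$ there are a hyperbolic petal and an $\eps>0$ with the following property. Let $J$ be any finite set, let $\M$ be any Hadamard symmetric space, and let $f:X\to\M$ be a $K$-conditioned map that $\eps$-encodes $(\xi_\alpha)_{\alpha\in J}$.

Then the conclusion of Theorem~\ref{thm:qplus} holds, with spectra in $\Z\cap[-4K-1,4K+1]$.
\end{theorem}

\begin{proof}
Fix a small rational $t\le1/(4K)^2$. Let $S$ be given by Lemma~\ref{lem:cross} for the parameters $4K$ and $t$, and enlarge it to contain $1$. Take $Y=\{o,\gamma(\pm t)\}\cup\gamma(S)\cup\gamma^\perp(S)$ and $\eps\le t^4$.

By Proposition~\ref{prop:cone}, we may assume that $f$ maps into $\mathcal P(\A)$, with $f(*)=1$ and $\|\log f\|\le4K$. Put $A_\alpha=\log f(\alpha,\gamma(1))$ and $B_\alpha=\log f(\alpha,\gamma^\perp(1))$. Their $2$-norms are within $\eps$ of $|\xi_\alpha|$. By \eqref{eq:CN} and \eqref{eq:E1}, whenever $s>0$ and the points are defined, $f(\alpha,\gamma(s))$ and $f(\alpha,\gamma^\perp(s))$ are within $O(\eps^{1/2})$ of $e^{sA_\alpha}$ and $e^{sB_\alpha}$.

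For sufficiently small $\eps$, Lemma~\ref{lem:cross} now gives $\|e^{2\pi iA_\alpha}-1\|_2\le t$. Moreover, \eqref{eq:P} and \eqref{eq:E2} give $\|A_\alpha-A_\beta\|_2=|\xi_\alpha-\xi_\beta|+O(t)$. Rounding eigenvalues as before yields \eqref{eq:gram} with error $O(t)$.
\end{proof}

\section{From integer spectra to quantum colourings}\label{sec:round}

The matrices just obtained need not be close to projections. For example, $p\mapsto p\otimes1+1\otimes p$ is linear and sends projections to matrices with spectrum in $\{0,1,2\}$. It destroys the orthogonality of ranges. However, this effect becomes negligible when the traces of the projections are small. We therefore record a colouring at many scales and select a good scale by the pigeonhole principle. Chains of nearby projections allow us to compare consecutive scales.

Fix a weighted graph and integers $m,L\ge1$. Let $J$ consist of the symbols $l\in\{0,\dots,m\}$ and the tuples $(x,a,l,s)$ with $x\in V$, $a\in\{1,2,3\}$, $0\le l<m$ and $0\le s\le L$. We identify $(x,a,l,L)$ with $l+1$, and we abbreviate $\xi_{(x,a,l,0)}$ to $\xi^x_{a,l}$. The pairs $(x,a)$ and $(y,b)$ \emph{conflict} if $x=y$ and $a\ne b$, or if $xy\in E$ and $a=b$.

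\begin{definition}
A family $(\xi_\alpha)_{\alpha\in J}$ in a Euclidean space is an \emph{$\eta$-vector colouring} if
\begin{enumerate}[label=(V\arabic*)]
\item $\bigl||\xi_l|^2-3^{-l}\bigr|\le\eta$;
\item $|\xi^x_{1,l}+\xi^x_{2,l}+\xi^x_{3,l}-\xi_l|^2\le\eta$;
\item $|\langle\xi^x_{a,l},\xi^y_{b,l}\rangle|\le\eta$ whenever $(x,a)$ and $(y,b)$ conflict;
\item $|\xi_{(x,a,l,s)}-\xi_{(x,a,l,s+1)}|^2\le4L^{-2}+\eta$.
\end{enumerate}
\end{definition}

If all inner products are changed by at most $\eta$, the result is a $17\eta$-vector colouring.

\begin{lemma}\label{lem:complete}
Suppose that the graph has quantum colourings of arbitrarily small defect. Then, for all $m$, $L$ and $\eta>0$, it has an $\eta$-vector colouring that consists of orthogonal projections in some $(\C^{N\times N},\tr)$.
\end{lemma}

\begin{proof}
Choose a quantum colouring with $\tr(p^x_ap^y_a)\le\eta$ for all edges and colours. After taking the direct sum of its three cyclic relabellings, we also have $\tr p^x_a=\frac13$. Let $e_l\in\C^{3^m\times3^m}$ be a projection with $\tr e_l=3^{-l}$. Put $\xi_l=1\otimes e_l$ and $\xi^x_{a,l}=p^x_a\otimes e_l$. This gives (V1)--(V3).

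The projections $\xi^x_{a,l}$ and $\xi_{l+1}$ have equal rank. They have at most $N/2$ non-zero principal angles $\vartheta_i\le\pi/2$. Rotating through these angles joins them by a path of projections of length $(\frac2N\sum_i\vartheta_i^2)^{1/2}\le\pi/2$. Dividing the path into $L$ equal parts gives (V4).
\end{proof}

\begin{theorem}[Rounding]\label{thm:round}
For all $K\ge1$ and $\delta>0$ there are $m$, $L$ and $\eta>0$ with the following property. Let $(H_\alpha)$ be an $\eta$-vector colouring of any weighted graph by Hermitian elements of a tracial algebra $\A$, all with spectra in $\Z\cap[-K,K]$.

Then the graph has a quantum colouring of defect at most $\delta$, whose size is at most that of $\A$.
\end{theorem}

\begin{proof}
Put $L=m3^m$ and $\eta=L^{-2}$. We write $o(1)$ for a quantity that tends to zero as $m\to\infty$, at a rate depending only on $K$. We write $A\approx B$ for $\|A-B\|_2=o(1)$. This relation is preserved by adjoints and by multiplication with elements of bounded operator norm.

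\emph{Choosing a scale.} For integers $\lambda,\lambda'$ we have $\bigl||\lambda|-|\lambda'|\bigr|\le(\lambda-\lambda')^2$. Apply this to the ordered eigenvalues in each block, and use the Hoffman--Wielandt inequality. For Hermitian $H,H'$ with integer spectra we obtain
\begin{equation}\label{eq:HW}
\bigl|\|H\|_1-\|H'\|_1\bigr|\le\|H-H'\|_2^2 .
\end{equation}
Summing along a chain and using (V4) gives $\|H^x_{a,l}\|_1\le\|H_{l+1}\|_1+5/L$.

By \eqref{eq:HW} with $H'=0$ and (V1), the numbers $b_l:=3^l\|H_l\|_1$ lie in $[0,2]$. So $b_{l+1}\le b_l+2/m$ for some $l<m$. Fix this $l$, multiply $\tau$ by $3^l$, and write $H=H_l$ and $H^x_a=H^x_{a,l}$. For every vertex $x$ we now have
\begin{equation}\label{eq:scale}
\|H\|_2^2=1+o(1),\qquad\sum_aH^x_a\approx H,\qquad\sum_a\|H^x_a\|_1\le\|H\|_1+\frac7m .
\end{equation}
Moreover, $\tau(H^x_aH^y_b)=o(1)$ for conflicting pairs. The $2$-norms are bounded, since $\|H^x_a\|_2^2\le K\|H^x_a\|_1\le9K$.

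\emph{A common sign.} Let $S=\sgn H$, with $\sgn0=0$, and let $P=S^2$. Then $\tau(P)\le\|H\|_2^2\le K^2\tau(P)$. By \eqref{eq:scale} and the Cauchy--Schwarz inequality, $\sum_a\tau(SH^x_a)=\|H\|_1+o(1)$. Each difference $\|H^x_a\|_1-\tau(SH^x_a)$ is non-negative, so each is $o(1)$.

Write $A=H^x_a$. Choose an orthonormal eigenbasis of $A$ in each block, with eigenvalues $\lambda_i$ and trace weights $c_i$. Since $|S_{ii}|\le1$,
\[
\tau(A^2)-\tau(SA|A|)=\sum_ic_i\lambda_i^2\bigl(1-\sgn(\lambda_i)S_{ii}\bigr)\le K\bigl(\|A\|_1-\tau(SA)\bigr)=o(1).
\]
Twice the left side bounds both $\|A-S|A|\|_2^2$ and $\||A|-SA\|_2^2$. Hence $H^x_a\approx S|H^x_a|$ and $|H^x_a|\approx SH^x_a$. It follows that
\begin{equation}\label{eq:abs}
\sum_a|H^x_a|\approx|H|,\qquad(1-P)H^x_a\approx0.
\end{equation}
For conflicting pairs it also follows that
\[
\tau(|H^x_a||H^y_b|)=\tau(|H^x_a|SH^y_b)+o(1)=\tau(H^x_aH^y_b)+o(1)=o(1).
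\]

\emph{Range projections.} Let $R^x_a$ be the projection onto the range of $H^x_a$. By integrality, $R^x_a\le|H^x_a|$, and the pseudo-inverses of $H^x_a$ and $|H|$ have norm at most $1$. So $(1-P)R^x_a\approx0$ by \eqref{eq:abs}. For conflicting pairs,
\[
\|R^x_aR^y_b\|_2^2=\tau(R^x_aR^y_b)\le\tau(|H^x_a||H^y_b|)=o(1).
\]
With $R^x:=\sum_aR^x_a$, this and \eqref{eq:abs} give
\[
R^x|H|\approx\sum_{a,b}R^x_bR^x_a|H^x_a|\approx\sum_a|H^x_a|\approx|H|.
\]
Multiplying by the pseudo-inverse of $|H|$ gives $R^xP\approx P$. Since $R^x(1-P)\approx0$, we conclude that $R^x\approx P$.

\emph{Exact projections.} Regard $Z^x:=P(\sum_aaR^x_a)P$ as an element of the algebra $P\A P$, whose unit is $P$. Its spectrum lies in $[0,6]$. The relations above give $q(Z^x)\approx\sum_aq(a)R^x_a$ for every fixed polynomial $q$.

Let $P^x_1,P^x_2,P^x_3$ be the spectral projections of $Z^x$ for $I_1=[0,\frac32)$, $I_2=[\frac32,\frac52)$ and $I_3=[\frac52,6]$. Their sum is $P$. Let $q_1,q_2,q_3$ be the Lagrange polynomials for the nodes $1,2,3$, and let $q_0(s)=(s-1)(s-2)(s-3)$. On $[0,6]$ we have $|\mathbf 1_{I_a}-q_a|\le C|q_0|$ for an absolute constant $C$. Since $q_0(Z^x)\approx0$, we get $P^x_a\approx q_a(Z^x)\approx R^x_a$.

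Thus $\tau(P^x_aP^y_a)=o(1)$ uniformly over all edges, while $\tau(P)\ge(1-o(1))/K^2$. On $P\A P$, the functional $\tau/\tau(P)$ is a convex combination of the normalised traces of the non-zero blocks. In one of these blocks the projections $P^x_a$ therefore form a quantum colouring of defect $o(1)$. It remains to take $m$ large.
\end{proof}

\section{Undecidability of the choice of geometry}\label{sec:main}

We now combine the two constructions. The distances between different petals in Lemma~\ref{lem:real} depend on a quantum colouring that we do not know. They lie on a known finite grid, however, so we can list all candidates.

We treat two cases together. In the \emph{spherical case}, every map into a symmetric space is called \emph{admissible}, and the \emph{models} are the sets $\mathcal B_N$. In the \emph{hyperbolic case} we fix $K\ge1$. The admissible maps are then the $K$-conditioned maps into Hadamard symmetric spaces, and the models are the sets $\mathcal Q_N$.

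\begin{proposition}\label{prop:list}
In either case there are a rational $\eps>0$ and an algorithm that computes from a Turing machine $T$ a finite set $X$ and a finite list $\mathcal L(T)$ of rational metrics on $X$, all bounded by $4$, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $T$ halts, some member of $\mathcal L(T)$ embeds into a model with distortion $1$.
\item Let $\rho\in\mathcal L(T)$, and let $f:X\to\M$ be admissible with $|d(f(x),f(x'))-\rho(x,x')|\le\eps/2$ for all $x,x'$. Then $\mathsf G_T$ has a quantum colouring of size at most $(\dim\M)^2$ and defect at most $\delta_0$. In particular, $T$ halts.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:round} with $\delta=\delta_0$ and the spectral bound $12$ or $4K+1$. This gives $m$, $L$ and a rational $\eta$. Then apply Theorem~\ref{thm:qplus} or~\ref{thm:qminus} with $\eta/17$. This gives a petal and an $\eps\le1$, which we may take to be rational. None of these objects depends on $T$. They can therefore be built into the algorithm, together with rational approximations, to within $\eps/8$, of the finitely many distances in the petal.

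Given $T$, form the index set $J$ of $\mathsf G_T$ and the bouquet $X$. Put $n=|X|$ and $\delta=\eps/8$. There are finitely many metrics on $X$ with values in $\frac{\delta^2}{10n}\Z\cap[0,4]$. For each of them, test whether it $3\eps/8$-encodes some $\eta/17$-vector colouring in $\R^{|J|}$, using the rational approximations in \eqref{eq:E1}. This is a first-order statement about real numbers, so it is decidable by Tarski's theorem. Let $\mathcal L(T)$ consist of the metrics that pass. A metric on the grid passes if it $\eps/4$-encodes such a colouring, and only if it $\eps/2$-encodes one.

Statement (a) now follows from Theorem~\ref{thm:CM} and Lemmas~\ref{lem:complete} and~\ref{lem:real}. In (b), the map $f$ $\eps$-encodes an $\eta/17$-vector colouring. Theorem~\ref{thm:qplus} or~\ref{thm:qminus} turns it into an $\eta$-vector colouring with bounded integer spectra, and Theorem~\ref{thm:round} gives the required quantum colouring.
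\end{proof}

\begin{theorem}[Undecidability over all symmetric spaces]\label{thm:main}
There is an absolute constant $\eps_0>0$ with the following properties. Call a finite metric space \emph{good} if it embeds with distortion $1$ into some $\mathcal B_N$. Call it \emph{bad} if every embedding of it into every symmetric space has distortion greater than $1+\eps_0$.
\begin{enumerate}[label=(\roman*)]
\item No algorithm, on inputs with rational distances, halts on every bad space and on no good space. In particular, no algorithm distinguishes good spaces from bad ones.
\item There is no computable function $h$ such that every good space with $n$ points embeds with distortion at most $1+\eps_0$ into a symmetric space of dimension at most $h(n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Undecidability in non-positive curvature]\label{thm:had}
For every $K\ge1$ there is an $\eps_K>0$ with the following properties. Call a finite metric space \emph{good} if it embeds with distortion $1$ into some $\mathcal Q_N$. Call it \emph{bad} if every $K$-conditioned embedding of it into every Hadamard symmetric space has distortion greater than $1+\eps_K$.
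\begin{enumerate}[label=(\roman*)]
\item No algorithm, on inputs with rational distances, halts on every bad space and on no good space.
\item There is no computable function $h$ such that every good space with $n$ points has a $K$-conditioned embedding of distortion at most $1+\eps_K$ into a Hadamard symmetric space of dimension at most $h(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:had}]
Let $\eps_0$, respectively $\eps_K$, be $\eps/8$, with $\eps$ from Proposition~\ref{prop:list}. Suppose that $\rho\in\mathcal L(T)$ has an admissible embedding of distortion at most $1+\eps/8$. After rescaling the target, its distances lie between $\rho$ and $(1+\eps/8)\rho\le\rho+\eps/2$, so (b) applies. Hence $\mathcal L(T)$ contains a good space if $T$ halts, and it contains only bad spaces otherwise.

(i) Run the supposed algorithm on every member of $\mathcal L(T)$. All the runs terminate if and only if $T$ does not halt. The set of non-halting machines would then be recursively enumerable, which is false.

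(ii) Suppose that $h$ exists. By (a), (b) and Theorem~\ref{thm:CM}, $T$ halts if and only if $\mathsf G_T$ has a quantum colouring of size at most $h(|X|)^2$ and defect at most $\delta_0$. By Tarski's theorem this would decide the halting problem.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main}(i) excludes an effective Schoenberg criterion. Suppose that an algorithm lists inequalities $\sum_{i,j}a_{ij}d(x_i,x_j)^2\ge0$, with rational coefficients, that hold in all symmetric spaces. Then some bad space satisfies all of them. Otherwise the search for a violated inequality would contradict (i).

The theorem also applies to any class of symmetric targets into which the sets $\mathcal B_N$ embed with distortion $1$: the least distortion into that class cannot be computed with error less than $\eps_0/2$. The real Grassmannians are such a class. Indeed, the principal angles between the graphs of $u,v\in U(N)$ in $\R^{4N}$ are half the absolute arguments of the eigenvalues of $u^*v$, each taken twice.
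\end{remark}

Finally we return to pullback geometry. Let $x^1,\dots,x^n\in\mathbb Q^{d_0}$ be distinct points with a rational metric $\rho$, and fix $\alpha_{\mathrm{iso}}\ge0$. Let $\mathcal E$ be the infimum of
\begin{equation}\label{eq:loss}
\frac1{n(n-1)}\sum_{i\ne j}\bigl(d(\varphi(x^i),\varphi(x^j))-\rho(x^i,x^j)\bigr)^2+\frac{\alpha_{\mathrm{iso}}}n\sum_i\|(D_{x^i}\varphi)^*D_{x^i}\varphi-1\|_F^2 .
\end{equation}
The infimum is over all dimensions $k\ge d_0$, with the data padded by zeros, and over all diffeomorphisms $\varphi$ from $\R^k$ onto a geodesically convex open subset of a complete locally symmetric manifold. This is the loss of \cite[\S5]{Die} when the embedding manifold has full dimension, so that the subspace term is absent.

\begin{corollary}\label{cor:learn}
No algorithm computes $\mathcal E$ to a prescribed accuracy.
\end{corollary}

\begin{proof}
Identify the set $X$ from the spherical case of Proposition~\ref{prop:list} with any $n$ points of $\mathbb Q^{d_0}$.

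If $T$ halts, some $\rho\in\mathcal L(T)$ embeds isometrically into a rescaled $\mathcal B_N$. By adding an identity block we may assume $N^2\ge\max(d_0,2)$. In dimension at least two, a diffeomorphism of Euclidean space can be given prescribed distinct values and prescribed orientation-preserving differentials at finitely many points. By Proposition~\ref{prop:convex}, some $\varphi:\R^{N^2}\to\mathcal B_N$ therefore makes \eqref{eq:loss} vanish.

Now suppose that $T$ does not halt. The image of any competing $\varphi$ is simply connected and geodesically convex. It therefore lifts, with distances preserved, to the universal cover, which is a symmetric space. By (b), $\mathcal E\ge\eps^2/(4n^2)$ for every $\rho\in\mathcal L(T)$. So computing $\mathcal E$ would decide the halting problem.
\end{proof}

\section{Conclusions}\label{sec:concl}

\paragraph{Choosing among all symmetric spaces.}
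The least distortion of a finite metric space into a symmetric space cannot be approximated within some fixed factor. The dimension needed to come within that factor has no computable bound. An algorithm that guarantees a nearly optimal symmetric geometry must therefore restrict either the data or the targets it competes against. These are worst-case statements, and they say nothing about a fixed finite list of candidates.

\paragraph{The size of the gap.}
We have not estimated $\eps_0$. The dimension statement cannot hold for large distortion, because the geodesic distance on $U(N)$ is within a factor $\pi/2$ of the Frobenius distance. By \cite{JL}, every good space in Theorem~\ref{thm:main} embeds into a Euclidean space of dimension $O(\log n)$ with any fixed distortion above $\pi/2$. So the required dimension passes from uncomputable to logarithmic between $1+\eps_0$ and $\pi/2$. We do not know where the transition occurs.

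\paragraph{Non-positive curvature.}
In Theorem~\ref{thm:main} no conditioning is assumed, because conjugate points bound the relevant spectra. In Theorem~\ref{thm:had} that bound is a hypothesis, and both Lemma~\ref{lem:cross} and Theorem~\ref{thm:round} use it. It remains open whether the least distortion into positive definite matrices of arbitrary size and arbitrary condition number is computable.

\begin{thebibliography}{99}
\bibitem{ANN} A.~Andoni, A.~Naor and O.~Neiman. Snowflake universality of Wasserstein spaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 51, 2018.
\bibitem{Bha} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{BH} M.~Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem{Cri} R.~Crittenden. Minimum and conjugate points in symmetric spaces. \emph{Canad. J. Math.} 14, 1962.
\bibitem{Cru} C.~Cruceru, G.~B\'ecigneul and O.-E.~Ganea. Computationally tractable Riemannian manifolds for graph embeddings. \emph{AAAI}, 2021.
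\bibitem{CM} E.~Culf and K.~Mastel. RE-completeness of entangled constraint satisfaction problems. arXiv:2410.21223.
\bibitem{Die} W.~Diepeveen. Pulling back symmetric Riemannian geometry for data analysis. arXiv:2403.06612.
\bibitem{Dong} Y.~Dong, H.~Fu, A.~Natarajan, M.~Qin, H.~Xu and P.~Yao. The computational advantage of $\mathrm{MIP}^*$ vanishes in the presence of noise. \emph{CCC}, 2024.
\bibitem{CAT} \emph{Finite subsets of CAT(0) spaces}. Preprint, arXiv:2612.45714.
\bibitem{Gu} A.~Gu, F.~Sala, B.~Gunel and C.~R\'e. Learning mixed-curvature representations in product spaces. \emph{ICLR}, 2019.
\bibitem{Hel} S.~Helgason. \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}. Academic Press, 1978.
\bibitem{JNVWY} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright and H.~Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.
\bibitem{JL} W.~B.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
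\bibitem{LLR} N.~Linial, E.~London and Y.~Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica} 15, 1995.
\bibitem{Loos} O.~Loos. \emph{Symmetric Spaces I: General Theory}. Benjamin, 1969.
\bibitem{Lop} F.~L\'opez, B.~Pozzetti, S.~Trettel, M.~Strube and A.~Wienhard. Symmetric spaces for graph embeddings: a Finsler--Riemannian approach. \emph{ICML}, 2021.
\bibitem{Mig} M.~Miglioli. Geometry of infinite dimensional unitary groups: convexity and fixed points. \emph{J. Math. Anal. Appl.}, 2023.
\bibitem{RV} O.~Regev and T.~Vidick. Bounds on dimension reduction in the nuclear norm. arXiv:1901.09480.
\bibitem{Sch} I.~J.~Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44, 1938.
\bibitem{Wolf} J.~A.~Wolf. \emph{Spaces of Constant Curvature}, sixth edition. AMS Chelsea, 2011.
\end{thebibliography}

\appendix
\section{Proofs of the propositions in Section~\ref{sec:known}}\label{app}

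\begin{proof}[Proof of Proposition~\ref{prop:group}]
By \cite[\S8.3]{Wolf}, $\M=\mathcal H\times(\mathcal N/\Gamma)$. Here $\mathcal H$ is of non-compact type, and $\mathcal N$ is the product of a Euclidean space and a simply connected space of compact type. The deck group $\Gamma$ is normalised by the geodesic reflections $s_x$ of $\mathcal N$ and commutes with its transvections.

Let $\tilde G$ be the universal cover of the transvection group of $\mathcal N$. It is the product of a vector group and a simply connected compact group, and $\dim\tilde G\le(\dim\M)^2$. Fix $z\in\mathcal N$, with Cartan involution $\varsigma$ and decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$. Give $\tilde G$ a bi-invariant metric in which $2v$ has the length that $v\in\mathfrak p$ has in $\mathcal N$. The Cartan map $q(g\cdot z)=g\varsigma(g)^{-1}$ is equivariant for isometric actions of $\tilde G$, and $q(\exp_zv)=\exp(2v)$.

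On $\mathfrak p$ we have $R(\cdot,v)v=-(\ad v)^2$, and $\ad v$ exchanges $\mathfrak k$ and $\mathfrak p$. So if $s\mapsto\exp_z(sv)$ is minimising on $[0,1]$, then $\|\ad v\|\le\pi$. It follows that $s\mapsto\exp(2sv)$ has no conjugate point for $s<1$. In a simply connected compact symmetric space, geodesics minimise up to their first conjugate point \cite{Cri}. Hence $q$ preserves distances.

For $\beta\in\Gamma$ put $c_\beta=q(\beta z)$. This element acts on $\mathcal N$ as $s_{\beta z}s_z=\beta(s_z\beta^{-1}s_z)\in\Gamma$, so its action commutes with that of $\tilde G$. The action has discrete kernel and $\tilde G$ is connected, so $c_\beta$ is central. Therefore
\[
q(\beta g\cdot z)=q(g\cdot\beta z)=gc_\beta\varsigma(g)^{-1}=c_\beta\,q(g\cdot z).
\]
Thus the elements $c_\beta$ form a central subgroup $Z$, which is discrete because $q$ preserves distances. Taking the minimum over $\Gamma$ shows that $q$ descends to a distance-preserving map from $\mathcal N/\Gamma$ to $G:=\tilde G/Z$.
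\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cone}]
Let $z$ be the point from the definition of a $K$-conditioned map. Decompose $\M$ into lines and irreducible factors of non-compact type.

On an irreducible factor, with Cartan decomposition $\mathfrak g_j=\mathfrak k_j\oplus\mathfrak p_j$ at $z$, the map $\exp_zv\mapsto e^{2\ad v}$ is a totally geodesic embedding into the positive definite operators on $\mathfrak g_j\otimes\C$. It preserves distances for a suitable weight $c_j$. Since $\ad v$ exchanges $\mathfrak k_j$ and $\mathfrak p_j$, we have $\|\ad v\|^2=\|R(\cdot,v)v\|$, which is at most $K^2$ on the data. On a line we use $v\mapsto e^{\lambda v}$ with weight $\lambda^{-2}$, where $\lambda>0$ is so small that $|\lambda v|\le2K$ on the data.

The direct sum $q_0$ of these maps satisfies $e^{-2K}\le q_0(f(x))\le e^{2K}$. Put $a=q_0(f(*))$ and take $q=a^{-1/2}q_0a^{-1/2}$.
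\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
The map $A\mapsto e^{iA}$ is a diffeomorphism from the open convex set of Hermitian matrices with $\|A\|<\pi/2$ onto $\mathcal B_N$.

For $u,v\in\mathcal B_N$ the matrix $u+v$ is invertible, so $-1$ is not an eigenvalue of $u^*v$. Hence there is a unique minimising geodesic $c(s)=ue^{isH}$ from $u$ to $v$, and it depends continuously on $(u,v)$. Let $\mu(s)$ be the least real part of an eigenvalue of $c(s)$. Fix $s_0$, and let $\zeta$ be a corresponding unit eigenvector of $c(s_0)$. The function $\operatorname{Re}\zeta^*c(s)\zeta$ dominates $\mu$ and equals it at $s_0$. Its second derivative there is $-\mu(s_0)|H\zeta|^2$. So $\mu$ is concave whenever it is non-negative on $[0,1]$. In that case it is positive on $[0,1]$, since it is positive at both ends.

The set of pairs $(u,v)$ whose geodesic stays in $\mathcal B_N$ is therefore closed as well as open in the connected set $\mathcal B_N\times\mathcal B_N$. It contains the diagonal, so it contains every pair.
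\end{proof}

\end{document}
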